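# Numerical rank and conditioning of low-rank commuting generalized Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $AX+XB^T+NXM^T=C_1C_2^T$, where the right-hand side has rank at most $r$, the commutator of $A$ and $N$ has rank at most $s$, and the operator has condition number at most $\kappa\ge2$. We assume no symmetry, no definiteness, no dominance of the Sylvester part and nothing about the commutator of $B$ and $M$. We prove that $X$ can be approximated to relative accuracy $\varepsilon$ with rank $O((r+s)\kappa^4\log^2(\kappa/\varepsilon))$, in a space that does not depend on $B$, $M$ or $C_2$. The bound is optimal up to a constant factor when $\kappa$ is large and $\varepsilon$ is below a fixed negative power of $\kappa(r+s)$. With $m$ terms $N_iXM_i^T$, and commutators of rank at most $s$ between all left coefficients, the rank is $O((r+s)\log^{m+1}(1/\varepsilon))$ for fixed $m$ and $\kappa$. The exponent $m+1$ is optimal, but for $m\ge2$ and $s>0$ we do not determine the optimal dependence on $\kappa$. The proofs use a Koszul complex that is exact up to terms of low rank.

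**Mathematics Subject Classification (2020)** 15A24 · 47A13 · 47A60 · 65F45

## 1 Introduction

Given $A,N_1,\dots,N_m\in\mathbb C^{n\times n}$ and $B,M_1,\dots,M_m\in\mathbb C^{p\times p}$, define
$$\mathcal L(X):=AX+XB^T,\qquad \Pi(X):=\sum_{i=1}^mN_iXM_i^T,\qquad \mathcal T:=\mathcal L+\Pi .$$
We study the *generalized Sylvester equation*
$$\mathcal T(X)=C_1C_2^T,\tag{1}$$
where $C_1$ and $C_2$ have $r\ge1$ columns. A low-rank solver for (1) can only succeed if the *numerical rank*
$$\operatorname{rank}_\varepsilon(X):=\min\{\operatorname{rank}Y\;:\;\|X-Y\|_F\le\varepsilon\|X\|_F\}$$
is small.

Jarlebring, Mele, Palitta and Ringh [9] treat (1) under two hypotheses that play separate roles. The spectral radius bound $\rho(\mathcal L^{-1}\Pi)<1$, with conditions on the spectra of $A$ and $B$, shows that a low-rank approximation exists. The low rank of the commutators $[A,N_i]=AN_i-N_iA$ and $[B,M_i]$ is then used to compute it. We ask whether low-rank commutation already implies existence, when nothing is known about $\mathcal T$ except a bound $\kappa\ge2$ on its condition number.

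Our assumption involves only the left coefficients:
$$\operatorname{rank}[A,N_i]\le s,\qquad \operatorname{rank}[N_i,N_j]\le s,\qquad i,j=1,\dots,m.\tag{2}$$
For $m=1$ this is one of the two commutator conditions of [9]. In that case we prove
$$\operatorname{rank}_\varepsilon(X)\le c\,(r+s)\,\kappa^4\log^2(\kappa/\varepsilon)\tag{3}$$
with an absolute constant $c$ (Theorem 3.1). For large $\kappa$, and $\varepsilon$ below a fixed negative power of $\kappa(r+s)$, this bound is attained up to a constant factor in all four parameters at once (Theorem 4.2). If $m=1$ and $A$, $B$ are sectorial, a variant holds in which $\|A\|$ enters only logarithmically (Theorem 3.3).

For $m\ge2$ the condition on $[N_i,N_j]$ is not assumed in [9]. It holds in all three examples there, and we show that it cannot be omitted. The upper bound becomes $c_m(r+\tau s)(\kappa^2\log(\kappa/\varepsilon))^{m+1}$ with $\tau=\kappa^{c_m\kappa}$, and the lower bound has the same form with $\tau=1$. We do not know whether the factor $\tau$ is needed.

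Singular value decay is well studied for $m=0$, through exponential sums [8], Zolotarev numbers [4] and tools for nonnormal coefficients [2, 6]. Our argument then reduces to a contour integral as in Rosenblum [12], and we claim nothing new for that case. For $m\ge1$, Benner and Breiten [5] treat matrices $N_i$ of low rank. Kressner and Uschmajew [11] count ranks along a convergent iteration, which needs no commutation but gives only algebraic decay. Similarly, the bound in [9, Section 2.2] is exponential in the number of terms of a Neumann series. If the left coefficients are diagonal, (1) is a parametrized linear system, and analyticity in the parameters gives fast decay [10]. To our knowledge, no bound that is polylogarithmic in $1/\varepsilon$ has been derived from (2) and the condition number alone.

When $X$ has a convergent expansion in $A^{\pm1}$ and the $N_i$, one can reorder the products and count them, which is the idea of [9, Section 3.2]. Without a spectral hypothesis we have no such expansion. The normal equations do not supply one, since (2) says nothing about $[A^*,A]$ or $[A^*,N_i]$. We use instead the Koszul complex and Taylor's functional calculus [13, 14], written with differential forms (cf. [1]). Curto and Fialkow [7] used Taylor's joint spectrum to describe the spectra of operators like $\mathcal T$ with exactly commuting coefficients. The new steps here are to deduce from the conditioning of $\mathcal T$ that the complex is exact up to low rank, and to control the ranges of all error terms in the calculus.

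Section 2 derives local representations of $X$ and assembles them into a projection space. Section 3 contains the rank bounds. Section 4 gives examples, including the lower bound, and Section 5 concludes.

Our notation is as follows. The spectral norm is $\|\cdot\|$, and $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. We identify $vg^T$ with $v\otimes g$, so that $X\mapsto AXB^T$ is $A\otimes B$. Norms of operators on matrices are thus induced by $\|\cdot\|_F$, and $\operatorname{cond}\mathcal T:=\|\mathcal T\|\|\mathcal T^{-1}\|$. We write $A-z$ for $A-zI$, $e_j$ for a canonical basis vector and $\mathbf 1$ for a vector of ones. A *polydisc* is a set $D=\{z\in\mathbb C^d:|z_i-a_i|<\varrho_i\ \text{for all } i\}$, and $tD$ has the same centre and radii $t\varrho_i$. The letter $c$ denotes a positive constant that may change between occurrences. It depends only on the number of terms unless stated otherwise.

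## 2 Local and global representations of the solution

In this section we allow any operator of the form
$$\mathcal T=I\otimes B_0+\sum_{i=1}^dA_i\otimes B_i,\qquad\text{and we set}\quad B(z):=B_0+\sum_{i=1}^dz_iB_i .\tag{4}$$
For every $z\in\mathbb C^d$,
$$\mathcal T=I\otimes B(z)+\sum_{i=1}^d(A_i-z_i)\otimes B_i.\tag{5}$$
Let the columns of $U\in\mathbb C^{n\times\bar s}$ be an orthonormal basis of the sum of the ranges of all $[A_i,A_j]$.

### 2.1 Representation on a polydisc

Let $\Lambda$ be the exterior algebra generated by $\eta_1,\dots,\eta_d$, with its $2^d$ monomials as an orthonormal basis. We also write $\eta_i$ for left multiplication by $\eta_i$. Then $\eta_i^*\eta_i+\eta_i\eta_i^*=I$, and all other pairs among the $\eta_i,\eta_j^*$ anticommute. The *Koszul operator* on $\mathbb C^n\otimes\Lambda$ is
$$\delta(z):=\sum_{i=1}^d(A_i-z_i)\,\eta_i^* .$$
It lowers the degree by one. Its square
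$$F:=\delta(z)^2=\sum_{i<j}[A_i,A_j]\,\eta_i^*\eta_j^*$$
does not depend on $z$ and has rank at most $2^d\bar s$.

We call a polydisc $D$ *$(K,w)$-regular* if there are holomorphic matrix functions $h,W,\widetilde W$ on $5D$, of norm at most $K$, such that $h$ raises the degree by one, $W$ has at most $w$ columns, and
$$\delta h+h\delta=I-W\widetilde W .\tag{6}$$
This property depends only on $A_1,\dots,A_d$.

These operators act column by column on $\mathbb C^{n\times p}\otimes\Lambda$. Regard a solution $X$ of (1) as an element of degree zero, so that $\delta X=0$. On a regular polydisc, (6) gives
$$X=\delta(hX)+W\widetilde WX .\tag{7}$$
Where $B(z)$ is invertible, (5) gives
$$X=\delta\xi_*+C_1C_2^TB(z)^{-T},\qquad \xi_*:=-\sum_{i=1}^d\big((I\otimes B(z)^{-1}B_i)X\big)\,\eta_i .\tag{8}$$
In both cases $X$ lies in the range of $\delta$ up to a holomorphic term of low rank. The next two lemmas show that one of these representations is available near every point. The first reduces regularity to a condition at the centre.

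**Lemma 2.1.** *Let $a\in\mathbb C^d$ and $\mu\ge1$. Suppose that $h_0$ raises the degree by one, $E_0$ preserves the degree, and*
$$\|h_0\|\le\mu,\qquad\operatorname{rank}E_0\le t,\qquad\|\delta(a)h_0+h_0\delta(a)+E_0-I\|\le\tfrac14 .\tag{9}$$
*Then the polydisc $D$ with centre $a$ and radii $1/(40d\mu)$ is $(K,w)$-regular with $K=(2\mu+\|\delta(a)\|)^c$ and $w=3t+2^{d+1}\bar s$.*

*Proof.* On $5D$ we have $\|\delta(z)-\delta(a)\|\le1/(8\mu)$. Hence $\Gamma:=\delta h_0+h_0\delta+E_0$ satisfies $\|\Gamma-I\|\le\frac12$ there. It preserves the degree, so $h:=h_0\Gamma^{-1}$ raises the degree by one. Direct computation gives
$$\delta h+h\delta=I-E_0\Gamma^{-1}+h_0\Gamma^{-1}[\delta,\Gamma]\Gamma^{-1},\qquad [\delta,\Gamma]=Fh_0-h_0F+\delta E_0-E_0\delta .$$
Three of the five error terms contain the constant factor $E_0$, and the other two contain $F$. Write $E_0=V(V^*E_0)$, where the columns of $V$ are an orthonormal basis of the range of $E_0$, and factor $F$ in the same way. Splitting each term at this factorization gives $W$ and $\widetilde W$. The norm bounds follow from $\|\Gamma^{-1}\|\le2$, $\|F\|\le\|\delta(a)\|^2$ and $\|E_0\|\le2+2\mu\|\delta(a)\|$. ∎

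The second lemma is the only place where the invertibility of $\mathcal T$ is used.

**Lemma 2.2.** *Let $\kappa\ge2$, $\|\mathcal T^{-1}\|\le\kappa$ and $\|B_i\|\le2$ for $i\ge1$. Suppose that $\sigma_{\min}(B(a))\le1/(8\kappa)$. Then there are $h_0$ and $E_0$ as in Lemma 2.1, with $\mu=2d\kappa$ and*

1. *$t=2\bar s$, if $d=2$;*
2. *$t=\kappa^{c\kappa}\bar s$, if $d$ is arbitrary, $\|\mathcal T\|\le1$ and all $\|A_i\|\le1$.*

*Proof.* Let $g$ be a unit vector with $\|B(a)g\|\le1/(8\kappa)$.

*Part 1.* The nonzero blocks of $\delta(a)$ are
$$\delta_1=(A_1-a_1,\;A_2-a_2),\qquad\delta_2=\begin{pmatrix}-(A_2-a_2)\\A_1-a_1\end{pmatrix},\qquad\text{with}\quad\delta_1\delta_2=-[A_1,A_2].$$
For a unit vector $v$, (5) gives
$$\kappa^{-1}\le\|\mathcal T(v\otimes g)\|\le(8\kappa)^{-1}+2\sqrt2\,\|\delta_2v\| ,$$
so $\|\delta_2v\|\ge1/(4\kappa)$. Since $B(a)$ is square, the same argument applies to $\mathcal T^*$ and gives $\|\delta_1^*v\|\ge1/(4\kappa)$.

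Let $h_0$ consist of the pseudoinverses $\delta_1^+$ and $\delta_2^+$. Then $\|h_0\|\le4\kappa$, and $\delta(a)h_0+h_0\delta(a)$ is the identity in degrees zero and two. In degree one it equals
$$\delta_2\delta_2^++\delta_1^+\delta_1=I-E_0,\qquad E_0:=P_{\ker\delta_1}-P_{\operatorname{range}\delta_2}.$$
Both $\ker\delta_1$ and $\operatorname{range}\delta_2$ have dimension $n$. Their intersection is $\delta_2(\ker[A_1,A_2])$, of dimension $n-\bar s$. Therefore $\operatorname{rank}E_0\le2\bar s$.

*Part 2.* For an operator $\mathcal S$ on $\mathbb C^n\otimes\mathbb C^p$, let $\langle\mathcal S\rangle:=(I\otimes g^*)\mathcal S(I\otimes g)$. Put $H_i:=\langle\mathcal T^{-1}(I\otimes B_i)\rangle$ and $h_0:=\sum_iH_i\eta_i$. Then $\|h_0\|\le2d\kappa$ and
$$\delta(a)h_0+h_0\delta(a)=\sum_iH_i(A_i-a_i)+\sum_{i,j}[A_j,H_i]\,\eta_j^*\eta_i .$$
By (5), the first sum equals $I-\langle\mathcal T^{-1}(I\otimes B(a))\rangle$, which is within $\frac18$ of $I$. In the second sum,
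$$[A_j,H_i]=\big\langle\mathcal T^{-1}\,[\mathcal T,A_j\otimes I]\,\mathcal T^{-1}(I\otimes B_i)\big\rangle .\tag{10}$$
The commutator on the right has norm at most $2$ and range in $\operatorname{range}(U)\otimes\mathbb C^p$.

By Chebyshev approximation, there is a polynomial $f$ of degree less than $k$ with $|1-xf(x)|\le2(\frac{\kappa-1}{\kappa+1})^k$ on $[\kappa^{-2},1]$. For some $k\le c\kappa\log\kappa$, the operator $\mathcal Z:=f(\mathcal T^*\mathcal T)\mathcal T^*$ therefore satisfies $\|\mathcal T^{-1}-\mathcal Z\|\le1/(32d^2\kappa)$. Replacing the left factor $\mathcal T^{-1}$ in (10) by $\mathcal Z$ changes the second sum by at most $\frac18$. Call the modified sum $-E_0$. Its blocks map into the span of all products of at most $2k$ matrices $A_i,A_i^*$ applied to the columns of $U$. Hence $\operatorname{rank}E_0\le2^d(2d+1)^{2k}\bar s$. ∎

### 2.2 Construction of a projection space

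We now combine the local representations into an integral formula for $X$. Its integrand is built from holomorphic matrix functions with few columns, and their Taylor coefficients span the projection space.

**Theorem 2.3 (Projection space from a covering).** *Let $K\ge2$, let $\|A_i\|\le\lambda_i$ with $1\le\lambda_i\le K$, and let $Q:=\{z:|z_i|<4\lambda_i\ \text{for all } i\}$. Let $D_1,\dots,D_J$ be polydiscs such that*

- *the $i$-th radius of each lies in $[1/K,\lambda_i/5]$;*
- *the sets $\frac14D_\alpha$ cover $Q$;*
- *each $D_\alpha$ meets at most $\nu$ of $D_\alpha,\dots,D_J$.*

*For all $C_1\in\mathbb C^{n\times r}$, $w\ge0$ and integers $\ell\ge1$, there is a subspace $\mathcal V\subseteq\mathbb C^n$ with*
$$\dim\mathcal V\le cJ(r+\bar s+w)\ell^d$$
*and the following property. Suppose that $\|B_i\|\le K$ for $i\ge1$, and that $\|B(z)^{-1}\|\le K$ on every $D_\alpha$ that is not $(K,w)$-regular. Then every solution of $\mathcal T(X)=C_1C_2^T$ satisfies*
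$$\|X-P_{\mathcal V}X\|_F\le K^c\,2^{-\ell}\,\|X\|_F .$$
*Here $c$ depends only on $d$ and $\nu$, and $\mathcal V$ does not depend on $p$, $B_0,\dots,B_d$ or $C_2$.*

*Proof.* *Step 1: the space.* Fix $h_\alpha,W_\alpha,\widetilde W_\alpha$ as in (6) for every regular $D_\alpha$, and let $G_i:=(A_i-z_i)^{-1}$. Let the columns of $\widehat C$ be an orthonormal basis of the range of $C_1$. We use the following matrix functions, each with an assigned domain.

- A *letter* is an $n\times n$ block of some $h_\alpha$, with domain $D_\alpha$, or some $G_i$, with domain $\{|z_i|\ge3\lambda_i\}$.
- A *seed* with domain $D_\alpha$ is $\widehat C$, or $U$, or, if $D_\alpha$ is regular, one of the $2^d$ blocks of $n$ rows of $W_\alpha$.
- A *word* is a product of at most $2d$ letters followed by one seed. Its domain is the intersection of the domains of its factors.

If a word has nonempty domain, every polydisc involved in it meets the one with the smallest index. There are therefore at most $cJ$ such words.

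Let $\Phi$ be one of them, and let $b$ be a point of its domain. Let $\varrho_i$ be the smallest $i$-th radius of the polydiscs involved. The domain of $\Phi$ lies in $\{|z_i-b_i|\le2\varrho_i\}$. On the larger set $\{|z_i-b_i|<4\varrho_i\}$, all factors are holomorphic and bounded by $K$. Indeed, this set lies in every relevant $5D_\alpha$, and $|z_i|\ge2\lambda_i$ on it if $G_i$ occurs. By Cauchy's estimates, the Taylor polynomial of $\Phi$ at $b$ of degree less than $\ell$ in each variable has error at most $d\,2^dK^{2d+1}2^{-\ell}$ on the domain.

Let $\mathcal V$ be spanned by the columns of the coefficients of all these Taylor polynomials. It satisfies the dimension bound, and every word satisfies
$$\|(I-P_{\mathcal V})\Phi(z)\|\le K^c2^{-\ell}\quad\text{on its domain.}\tag{11}$$

*Step 2: a representation on $Q$.* Enlarge $\Lambda$ by anticommuting generators $\zeta_1,\dots,\zeta_d$. Write monomials with the $\eta_i$ first, and extend operators on $\mathbb C^n\otimes\Lambda$ by the identity on the $\zeta$-part. Left multiplication by $\zeta_i$ anticommutes with all $\eta_j,\eta_j^*,\zeta_j$. On smooth functions of $z$ whose coefficients are $n\times p$ matrices, set
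$$\bar\partial:=\sum_i\zeta_i\frac{\partial}{\partial\bar z_i},\qquad\nabla:=\delta+\bar\partial .$$
Then $\bar\partial^2=0$ and $\delta\bar\partial=-\bar\partial\delta$.

By rescaling a fixed bump function, choose $\varphi_\alpha$ equal to $1$ on $\frac14D_\alpha$ with compact support in $\frac12D_\alpha$. The functions $\chi_\alpha:=\varphi_\alpha\prod_{\beta<\alpha}(1-\varphi_\beta)$ sum to $1$ on $Q$. In the same way, using only the regular polydiscs, choose $\widetilde\chi_\alpha$ with compact support in $D_\alpha$ that sum to $1$ on
$$\Omega:=\bigcup_{D_\alpha\text{ regular}}\tfrac12D_\alpha .$$
Each point lies in at most $\nu$ polydiscs, so the derivatives of order at most $d$ of these cut-off functions are bounded by $K^c$. With $h:=\sum\widetilde\chi_\alpha h_\alpha$ and $E:=\sum\widetilde\chi_\alpha W_\alpha\widetilde W_\alpha$, we have $\delta h+h\delta=I-E$ on $\Omega$.

Let $\xi^{(\alpha)}:=h_\alpha X$ if $D_\alpha$ is regular, and $\xi^{(\alpha)}:=\xi_*$ otherwise. On $Q$ define, for $j=1,\dots,d$,
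$$\xi_0:=\sum_\alpha\chi_\alpha\xi^{(\alpha)},\qquad\xi_j:=-h\,\bar\partial\xi_{j-1},$$
$$\mathcal R_0:=X-\delta\xi_0=\sum_\alpha\chi_\alpha\big(X-\delta\xi^{(\alpha)}\big),\qquad\mathcal R_j:=-\delta\xi_j-\bar\partial\xi_{j-1}.$$
The function $\xi_j$ has degree $j+1$ in the $\eta_i$, so $\xi_d=0$. With $\xi:=\sum_j\xi_j$ and $\mathcal R:=\sum_j\mathcal R_j$ we obtain
$$X=\nabla\xi+\mathcal R\quad\text{on }Q.\tag{12}$$

Let $S\subset\Omega$ be the union of the supports of the $\chi_\alpha$ with $D_\alpha$ regular. On the open set $Q\setminus S$, the function $\xi_0=\xi_*$ is holomorphic, so all $\bar\partial\xi_j$ vanish there. Hence the identity $\delta h+h\delta=I-E$ may be applied to $\bar\partial\xi_{j-1}$ throughout $Q$. The definitions also give $\delta\bar\partial\xi_{j-1}=-\bar\partial\delta\xi_{j-1}=\bar\partial\mathcal R_{j-1}$. Therefore
$$\mathcal R_j=-E\,\bar\partial\xi_{j-1}-h\,\bar\partial\mathcal R_{j-1},\qquad j=1,\dots,d.\tag{13}$$

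*Step 3: an integral formula.* Fix a smooth radial function $\psi$ on $\mathbb C$ that equals $1$ for $|z|\le3$ and has compact support in $|z|<4$. Put $\psi_i:=\psi(z_i/\lambda_i)$, $\psi_i':=\partial\psi_i/\partial\bar z_i$ and
$$\Psi_i:=\psi_i+\psi_i'\,G_i\,\zeta_i\eta_i,\qquad\Psi:=\Psi_1\cdots\Psi_d .$$
Then $\Psi$ has compact support in $Q$. We have $[\bar\partial,\Psi_i]=\psi_i'\zeta_i$, while the $i$-th term of $\delta$ contributes $\psi_i'[\eta_i^*,\zeta_i\eta_i]=-\psi_i'\zeta_i$ to $[\delta,\Psi_i]$. These cancel and leave
$$[\nabla,\Psi_i]=\psi_i'\sum_{j\ne i}G_i[A_i,A_j]G_i\;\zeta_i\eta_i\eta_j^* .\tag{14}$$

For a function $\phi$ with compact support in $Q$, let $\mathcal I(\phi)$ be $\pi^{-d}$ times the integral of its coefficient of $\zeta_1\eta_1\cdots\zeta_d\eta_d$. Then $\mathcal I(\nabla\phi)=0$, because this coefficient is zero in $\delta\phi$ and is a sum of derivatives in $\bar\partial\phi$. Expanding $G_i=-\sum_kA_i^kz_i^{-k-1}$ and using polar coordinates gives $\int_{\mathbb C}\psi_i'G_i=\pi I$. Hence $\mathcal I(\Psi X)=X$. We multiply (12) by $\Psi$ and conclude that
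$$X=\mathcal I\big(\Psi\mathcal R-[\nabla,\Psi]\xi\big).\tag{15}$$

*Step 4: the estimate.* Expand $\xi_j$ and $\mathcal R_j$ using the sums that define $\xi_0$, $h$ and $E$. The derivatives in $\bar\partial$ fall only on cut-off functions, since all other factors are holomorphic. At each point of $Q$, at most $c$ terms are nonzero, and each is bounded by $K^c\|X\|_F$.

By (7) and (8), the terms of $\mathcal R_0$ are $\chi_\alpha W_\alpha\widetilde W_\alpha X$ and $\chi_\alpha\widehat C\widehat C^*(X-\delta\xi_*)$. By induction with (13), every coefficient of $\mathcal R_j$ is a sum of terms $\Phi\phi$, where $\Phi$ is a word with at most $j$ letters, $\phi$ vanishes outside the domain of $\Phi$, and $\|\phi\|_F\le K^c\|X\|_F$. Multiplication by $\Psi$ adds at most $d$ letters $G_i$. Each comes with a factor $\psi_i'$, which vanishes outside the domain of that letter.

By (14) and the product rule, the coefficients of $[\nabla,\Psi]\xi=\sum_\alpha\chi_\alpha[\nabla,\Psi]\xi$ have the same form, with at most $d$ letters $G_i$ and the seed $U$. Now apply $I-P_{\mathcal V}$ to (15) and use (11). The claim follows, since $Q$ has volume at most $K^c$. ∎

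## 3 Low-rank approximability

### 3.1 Bounds in terms of the condition number

We return to (1). Let $d\ge1$ be an integer with
$$\dim\operatorname{span}\{I,A,N_1,\dots,N_m\}\le d+1 .$$
The choice $d=m+1$ is always possible. In the multiple input example of [9] one has $N_2=I-N_1$, so $d=2$ suffices for all three examples there.

**Theorem 3.1 (Low-rank approximability).** *Assume (2), and let $\kappa\ge2$ and $0<\varepsilon<1$. There is a subspace $\mathcal V\subseteq\mathbb C^n$, determined by $A$, the $N_i$, $C_1$, $\kappa$ and $\varepsilon$, with*
$$\dim\mathcal V\le c\,(r+\tau s)\Big(\kappa^2\log\frac\kappa\varepsilon\Big)^d,\qquad\tau:=\begin{cases}1,&d\le2,\\\kappa^{c\kappa},&d\ge3,\end{cases}$$
*such that the solution of (1) satisfies $\|X-P_{\mathcal V}X\|_F\le\varepsilon\|X\|_F$ for all $p$, $B$, $M_i$, $C_2$ with $\operatorname{cond}\mathcal T\le\kappa$. The constant $c$ depends only on $d$.*

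*Proof.* By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis for the matrices of trace zero in $\operatorname{span}\{I,A,N_1,\dots,N_m\}$, with the spectral norm. Divide (1) by $\|\mathcal T\|$ and write the operator in the form (4) in this basis, adding terms with $A_i=0$ and $B_i=0$ if necessary. Now $\|A_i\|\le1$, $\|\mathcal T\|=1$ and $\|\mathcal T^{-1}\|\le\kappa$.

For unit vectors $f,g$, the matrix
$$(I\otimes f^*)\mathcal T(I\otimes g)=(f^*B_0g)I+\sum_i(f^*B_ig)A_i$$
has norm at most $1$, so its traceless part has norm at most $2$. Hence $\|B_i\|\le2$ for $i\ge1$. The span is generated by $I$ and at most $d$ of the original coefficients, so (2) gives $\bar s\le\binom d2s$.

Let $\varrho:=1/(80d^2\kappa)$. Take the polydiscs with radii $\varrho$ whose centres $a$ lie in $\frac\varrho4(\mathbb Z+\mathrm i\mathbb Z)^d$ and satisfy $|a_i|\le5$. They fulfil the assumptions of Theorem 2.3 with $\lambda_i=1$, $K=\kappa^c$, $\nu\le c$ and $J\le c\kappa^{2d}$.

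If $\sigma_{\min}(B(a))\le1/(8\kappa)$, Lemmas 2.2 and 2.1 show that the polydisc centred at $a$ is $(\kappa^c,c\tau s)$-regular. Here we use part 1 of Lemma 2.2 for $d=2$ and part 2 otherwise, noting that $\bar s=0$ for $d=1$. If instead $\sigma_{\min}(B(a))>1/(8\kappa)$, then on that polydisc
$$\sigma_{\min}(B(z))\ge\frac1{8\kappa}-2d\varrho\ge\frac1{10\kappa}.$$
So Theorem 2.3 applies with $w=c\tau s$, and $\ell=\lceil c\log(\kappa/\varepsilon)\rceil$ gives the claim. ∎

**Remark 3.2.** For $m=1$ the theorem gives (3). Solving for $\varepsilon$ shows that the singular values decay root-exponentially, uniformly in $n$ and $p$:
$$\sigma_{k+1}(X)\le\kappa\exp\Big(-\frac1{c\,\kappa^2}\sqrt{\frac{k}{r+s}}\,\Big)\|X\|_F .$$
The Sylvester operator $\mathcal L$ itself may be singular.

### 3.2 Sectorial coefficients

For discretized differential operators, $\kappa$ grows with $n$ and (3) is of little use. If the large part of the spectrum lies in a sector, much larger polydiscs can be used there.

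**Theorem 3.3 (Sectorial case).** *Let $m=1$, $N=N_1$, $M=M_1$ and $\operatorname{rank}[A,N]\le s$, and let $\mathcal T$ be invertible. Let $\omega>0$ satisfy $\|N\|\|M\|\le\omega$, and suppose that the fields of values of $A+\omega$ and $B+\omega$ lie in the closed sector $|\arg z|\le\vartheta$, where $\vartheta<\pi/2$. Put $\gamma:=2+\omega\|\mathcal T^{-1}\|$ and $\lambda:=2+\|A\|/\omega$. Then, for $0<\varepsilon<1$,*
$$\operatorname{rank}_\varepsilon(X)\le c\,(r+s)\,(\gamma^4+\log\lambda)\,\log^2\frac{\gamma\lambda}\varepsilon ,$$
*where $c$ depends only on $\vartheta$.*

*Proof.* Scale so that $\omega=1$ and $\|N\|,\|M\|\le1$. We apply Theorem 2.3 with $(A_1,A_2)=(A,N)$, $(B_0,B_1,B_2)=(B,I,M)$ and $(\lambda_1,\lambda_2)=(\lambda,1)$. Let $x_0:=10/\cos\vartheta$.

Cover the part of $Q$ with $|z_1|\le x_0$ by at most $c\gamma^4$ lattice polydiscs, as in the previous proof with $\gamma$ in place of $\kappa$. Part 1 of Lemma 2.2 needs no bound on $\|A\|$ or $\|\mathcal T\|$. Hence each of these polydiscs is $((\gamma\lambda)^c,cs)$-regular, or $\|B(z)^{-1}\|\le10\gamma$ on it.

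Next consider each set $\{2^jx_0\le|z_1|\le2^{j+1}x_0,\ |z_2|\le4\}$, $j\ge0$, that meets $Q$. Cover it by the quarters of at most $c$ polydiscs centred in it, with radii $2^{j-1}$ and $\frac15$. Since $2^jx_0<4\lambda$, the first radius is at most $\lambda/5$. Let $D$ be one of these polydiscs, with centre $a$. On $5D$ we have $|z_1-a_1|\le\frac14|a_1|\cos\vartheta$.

If $\operatorname{Re}a_1\le0$, the distance from $z_1$ to the field of values of $A$ is at least $\frac34|a_1|\cos\vartheta-1>6$. So $G_1=(A-z_1)^{-1}$ has norm less than $1$ on $5D$, and $h:=G_1\eta_1$ satisfies
$$\delta h+h\delta=I+G_1[A,N]G_1\,\eta_2^*\eta_1 .$$
Thus $D$ is $(2\lambda,4s)$-regular. If $\operatorname{Re}a_1>0$, the same distance bound holds for $-z_1$ and $B$. Then $\sigma_{\min}(B+z_1+z_2M)\ge1$ on $D$.

List the lattice polydiscs first and the others by increasing $j$. Then $\nu\le c$ and $J\le c(\gamma^4+\log\lambda)$. Theorem 2.3 with $K=(\gamma\lambda)^c$, $w=cs$ and $\ell=\lceil c\log(\gamma\lambda/\varepsilon)\rceil$ completes the proof. ∎

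## 4 Examples

The first example shows that (2) cannot be dropped, and the second gives the lower bound. The third applies Theorem 3.3 to a discretized PDE.

### 4.1 A problem with algebraic decay

Let $L$ be a power of two. Define $V_1,V_2$ of order $2L-1$ by $V_1e_j=e_{2j}$ and $V_2e_j=e_{2j+1}$ for $j<L$, and $V_1e_j=V_2e_j=0$ for $j\ge L$. The equation
$$Z-\tfrac14\big(V_1ZV_1^T+V_2ZV_2^T\big)=e_1e_1^T\tag{16}$$
has the solution $Z=\operatorname{diag}(4^{-\lfloor\log_2j\rfloor})$. Thus $\sigma_j(Z)\ge j^{-2}$ and $\|Z\|_F\le2$.

Equation (16) has the form (1) with $m=2$ and $A=B=I/2$. All commutators considered in [9] vanish, $\|\mathcal L^{-1}\Pi\|\le\frac12$, and the condition number is at most $3$. A polylogarithmic bound therefore fails without the condition on $[N_i,N_j]$.

Let $P$ be a permutation matrix with $Pe_j=e_{2j}$ for $j<L$. Since $Z$ is diagonal, $V_1ZV_1^T=V_1ZP^T$, and (16) gives
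$$V_1Z-4ZP+V_2Z(P^TV_2)^T=-4e_1e_1^TP .\tag{17}$$
This has the form (1) with $m=1$, and the singular values of its operator lie in $[2,6]$. So the condition on $[A,N_1]$ is needed as well.

### 4.2 A problem with interlacing spectra

We start from a standard Sylvester equation whose two spectra lie on alternating rays. The idea of taking $q$-th roots of a geometric sequence is borrowed from a construction of rational functions by Barrett and Eremenko [3].

Let $q\ge2$ be even and let $\ell\ge1$ be an integer. Define $S_\pm\in\mathbb R^{q\times q}$ by $S_\pm e_j=e_{j+1}$ for $j<q$ and $S_\pm e_q=\pm e_1$. Let $x_j:=\exp(j/(q\ell))$ for $0\le j<q\ell$, and put
$$\Delta:=\operatorname{diag}(x_j),\qquad A_\pm:=S_\pm\otimes\Delta,\qquad u:=e_1\otimes\mathbf 1/\sqrt{q\ell}.$$
The matrices $A_\pm$ are real and normal, with norm less than $3$. The distance between their spectra is at least $2\sin(\pi/(2q))\ge2/q$.

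**Lemma 4.1.** *The solution of $A_+Y-YA_-^T=uu^T$ has at least $q^2\ell/2$ singular values that are at least $\exp(-\pi^2\ell)/(2q)$.*

*Proof.* We use $S_\pm^q=\pm I$ and the identity $(a-b)\sum_{t=0}^{q-1}a^{q-1-t}b^t=a^q-b^q$ for commuting $a,b$. They give
$$Y=\sum_{t=0}^{q-1}e_{q-t}e_{t+1}^T\otimes Y_t,\qquad(Y_t)_{jk}=\frac1{q\ell}\,\frac{x_j^{q-1-t}x_k^t}{x_j^q+x_k^q}.$$
So the singular values of $Y$ are those of the blocks $Y_t$. With $\beta:=\frac12-\frac tq$ we can write
$$Y_t=\frac1{q\ell}\Delta^{-1}H,\qquad H_{jk}=f\Big(\frac{j-k}\ell\Big),\qquad f(x):=\frac{\exp(\beta x)}{2\cosh(x/2)} .$$
At least $q/2$ values of $t$ satisfy $|\beta|\le\frac14$. For these, Euler's beta integral gives
$$\hat f(\theta):=\int_{\mathbb R} f(x)\exp(-\mathrm i\theta x)\,dx=\frac\pi{\cos(\pi(\beta-\mathrm i\theta))},\qquad\operatorname{Re}\hat f(\theta)\ge\frac{\pi\cos(\pi\beta)}{\cosh(\pi\theta)}\ge2\exp(-\pi|\theta|).$$
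By Fourier inversion, and Parseval's identity on $|\theta|\le\pi\ell$,
$$\operatorname{Re}v^*Hv=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\hat f(\theta)\,\Big|\sum_kv_k\exp(-\mathrm i\theta k/\ell)\Big|^2d\theta\ \ge\ 2\ell\exp(-\pi^2\ell)\,\|v\|^2 .$$
Since $\|\Delta\|<3$, all $q\ell$ singular values of such a block satisfy the stated bound. ∎

Chaining $m+1$ such equations multiplies their numerical ranks. Coupling the result to (17) shows that the commutator costs as much as a right-hand side of the same rank.

**Theorem 4.2 (Lower bound).** *For every $m\ge1$ there is a constant $c$ with the following property. For all integers $r\ge1$ and $s\ge0$, all $\kappa\ge c$ and all $0<\varepsilon\le(\kappa(r+s))^{-c}$, there is a real equation (1) that satisfies (2) and $\operatorname{cond}\mathcal T\le\kappa$, and for which*
$$\operatorname{rank}_\varepsilon(X)\ge c^{-1}(r+s)\Big(\kappa^2\log\frac\kappa\varepsilon\Big)^{m+1}.$$

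*Proof.* Let $d=m+1$, and let $A_\pm^{(i)}$ act as $A_\pm$ on the $i$-th factor of $(\mathbb R^{q^2\ell})^{\otimes d}$. Consider the system
$$A_+^{(1)}X_1-X_1A_-^{(1)T}=(uu^T)^{\otimes d},\qquad A_+^{(i)}X_i-X_iA_-^{(i)T}-q^{-1}X_{i-1}=0,\quad i=2,\dots,d .$$
This is an equation (1) for $X^0:=(X_1,\dots,X_d)$, with a right-hand side of rank one and norm one. Its left coefficients $A=A_+^{(1)}$ and $N_i=A_+^{(i+1)}-A_+^{(1)}$ commute. The matrix $M_i$ is the projector onto block column $i+1$, and $B$ is block bidiagonal with $\|B\|\le4$. The operator has norm at most $7$ and smallest singular value at least $2/q-1/q=1/q$. Solving the equations in turn gives
$$X_d=q^{1-d}\,Y^{\otimes d}.$$

Take the Kronecker product of all coefficients, and of the two unit vectors that form the right-hand side, with $I_L$. Mark the resulting data by hats. The new equation has the solution $X^0\otimes I_L$, and its operator obeys the same bounds. If $r\ge s$, we use this equation with $L=r$.

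If $s>r$, let $L$ be the largest power of two with $2L-1\le s$. With the notation of Section 4.1 and $E_L:=(e_L,\dots,e_{2L-1})$, set
$$A=\begin{pmatrix}\hat A&0\\0&V_1+14I\end{pmatrix},\qquad B=\begin{pmatrix}\hat B&0\\0&-4P^T-14I\end{pmatrix},$$
$$N_1=\begin{pmatrix}\hat N_1&\hat C_1E_L^T\\0&V_2\end{pmatrix},\qquad M_1=\begin{pmatrix}\hat M_1&\hat C_2E_L^T\\0&P^TV_2\end{pmatrix}.$$
For $i\ge2$, extend $\hat N_i$ and $\hat M_i$ by zero blocks. Take the rank-one right-hand side $\operatorname{diag}(0,-4e_1e_1^TP)$. The commutators of the left coefficients have zero first block column, so (2) holds. From (17), $V_2E_L=0$ and $ZE_L=L^{-2}E_L$, the equation is solved by
$$X=\operatorname{diag}\big(-L^{-2}X^0\otimes I_L,\;Z\big).$$

The operator is block triangular with respect to the four blocks of $X$, and its norm is at most $c$. Its diagonal parts on the blocks $(1,1)$ and $(2,2)$ have inverses of norm at most $q$ and $\frac12$. On the blocks $(1,2)$ and $(2,1)$ they are within $13$ of $-14I$ and $14I$ respectively, so their inverses have norm at most $1$. Back substitution gives $\|\mathcal T^{-1}\|\le cq$.

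In both cases $(r+s)/8\le L\le r+s$, $\operatorname{cond}\mathcal T\le cq$ and $\|X\|_F\le cq\sqrt L$. Moreover, $X$ has a submatrix equal to $X_d\otimes I_L$ or $-L^{-2}X_d\otimes I_L$. By Lemma 4.1, at least $L(q^2\ell/2)^d$ singular values of $X$ are at least
$$(qL)^{-c}\exp(-\pi^2d\ell)\,\|X\|_F .$$
Choose the largest even $q$ with $cq\le\kappa$, and let $\ell:=\lfloor\log(1/\varepsilon)/(2\pi^2d)\rfloor$. If the constant in the statement is large enough, these singular values exceed $\varepsilon\|X\|_F$. In addition, $q$ and $\ell$ are then at least fixed multiples of $\kappa$ and $\log(\kappa/\varepsilon)$. ∎

**Remark 4.3.** In these examples $[B,M_i]$ need not have low rank. The exponent of the logarithm, however, is optimal even if all coefficients are diagonal. Let $d=m+1$, and index the rows and columns by $d$-tuples $z$ and $y$ of $\ell$-th roots of unity, so that $n=p=\ell^d$. Take
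$$A=\operatorname{diag}(z_1),\quad N_i=\operatorname{diag}(z_{i+1}),\quad B=\operatorname{diag}(-2d/y_1),\quad M_i=\operatorname{diag}(y_{i+1}/y_1),$$
with $C_1=\mathbf 1$ and $C_2=B\mathbf 1$. Then $\operatorname{cond}\mathcal T\le3$, and a geometric series gives
$$X_{zy}=\Big(1-\frac1{2d}\sum_iz_iy_i\Big)^{-1}=\sum_{k\in\{0,\dots,\ell-1\}^d}b_k\,z^ky^k,\qquad b_k\ge(2d)^{-d\ell}.$$
The vectors $(z^k)_z$ are orthogonal, so the singular values are the numbers $nb_k$. Since $\|X\|_F\le2n$, all $\ell^d$ of them are at least $\frac12(2d)^{-d\ell}\|X\|_F$.

### 4.3 Indefinite Helmholtz equation

In the Helmholtz example of [9, Section 4.3], $A$ and $B$ are positive semidefinite second-difference matrices of norm $O(n^2)$. The matrix $N$ is a diagonal projector with $\operatorname{rank}[A,N]\le4$, and $C$ is a vector. There the term $NXN^T$ has a positive sign. Consider instead
$$AX+XB^T-k^2NXM^T=CC^T,$$
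with a fixed complex $k\ne0$ and any $M$ with $\|M\|\le1$. This operator may be indefinite or nonnormal, and $\rho(\mathcal L^{-1}\Pi)$ may exceed one. Theorem 3.3 applies with $\vartheta=0$ and $\omega=|k|^2$. If $\|\mathcal T^{-1}\|$ stays bounded under mesh refinement, it gives
$$\operatorname{rank}_\varepsilon(X)=O\big(\log n\,\log^2(n/\varepsilon)\big).$$

## 5 Conclusions and outlook

For three-term equations, one low-rank commutator and a bound on the condition number suffice for low-rank approximability. In the range of Theorem 4.2, the worst-case numerical rank has order $(r+s)\kappa^4\log^2(\kappa/\varepsilon)$. For more terms, under (2) and in the same range, our bounds match if $s=0$, and otherwise they match up to a factor that depends only on $m$ and $\kappa$.

Two questions about the dependence on $\kappa$ remain open. The first is whether the factor $\tau$ can be removed for $d\ge3$. It appears because the dimension count in Lemma 2.2 controls the complex only when there is a single middle degree. The second is whether the power of $\kappa$ decreases when the commutators $[B,M_i]$ also have low rank, as in [9].

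For $d=2$ the space $\mathcal V$ is explicit. It is generated from $C_1$ and the commutator with resolvents and with the pseudoinverses of the $n\times2n$ and $2n\times n$ matrices $\delta_1$ and $\delta_2$. Our constants are large, and we have not tested this space numerically. The construction suggests that shifted least-squares problems involving $A$ and $N$ together could replace shifted linear systems in projection methods for equations whose Sylvester part is not dominant.
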